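# NASH EQUILIBRIA IN A NON-MARKOVIAN GAME: GENERAL UTILITIES AND A TRANSITION AT HURST PARAMETER ONE HALF

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear $N$-player game of Bayraktar and Poor is studied, in which a common state is driven by a Wick integral. Their equilibrium theorem concerns power utilities and fractional Brownian motion (fBm) with $H>\frac12$. Here relative risk aversion need only lie between positive constants, and the noise is any Gaussian process satisfying two regularity conditions, which hold for fBm with every $H\in(0,1)$. For a nonzero risk premium, necessary and sufficient conditions are found for the existence of a nondegenerate equilibrium, that is, one in which some player is able to keep the terminal state away from zero. All such equilibria are computed. For fBm with $H\ge\frac12$ they exist exactly when the terminal utilities agree up to positive affine maps. For $H<\frac12$ and power running utilities, one needs in addition that the inverse marginal terminal utility, in logarithmic coordinates, admit a square integrable backward heat flow for an explicit time. This holds for a power utility, fails at every horizon for a sum of two distinct powers, and for some utilities holds exactly up to a finite horizon. For $H<\frac12$ and constant consumption costs, nondegenerate equilibria with a nonnegative state exist at all horizons exactly when the terminal utilities agree and the terminal and aggregate running inverse marginal utilities are mixtures of powers.

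**1. Introduction.** Few stochastic differential games with memory can be solved in closed form. One of them was introduced by Bayraktar and Poor [1]. In it, $N$ players control a common state

$$dX_t=rX_t\,dt-\sum_{i=1}^N\alpha_i(t)u_i(t)\,dt+\sum_{i=1}^N\beta_i(t)v_i(t)\,(C\,dt+dB_t),\qquad X_0=x>0, \tag{1.1}$$

where the stochastic integral is of Wick type. Player $i$ chooses a consumption rate $u_i\ge0$ and an exposure $v_i$ in order to maximize

$$J_i=E\left\{\int_0^TV_i(u_i(t))\,dt+U_i(X_T)\right\}. \tag{1.2}$$

(The consumption term carries a plus sign in the state equation of [1], but is treated as a cost in the proof there. With a plus sign and $\alpha_i>0$ the pay-offs would be unbounded.)

Theorem 2.2 of [1] assumes that $B$ is an fBm with $H>\frac12$ and that all utilities are powers. It states that an equilibrium exists if and only if the terminal exponents coincide and a budget equation is solvable. An extension to other Gaussian noises is sketched there. The one-player problem was solved earlier by Hu, Øksendal and Sulem [9], and Yan [18] considers a one-player problem for all $H$. Recent work on games with memory, such as [7], [15], treats linear-quadratic models. To our knowledge, [1] remains the strongest result on the game (1.1)–(1.2).

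The argument of [1] rests on a fractional Clark–Ocone formula for arbitrary square integrable claims. Such a formula is now known to fail if the state has to be a square integrable process. Bender and Elliott [4] found the difficulty for $H>\frac12$. Bender and Viitasaari [5] showed that, for a wide class of Gaussian non-martingales, some terminal values cannot be reached. The explicit representations of Bender [3] and Hu and Peng [10] cover functions of a Wiener integral whose variance increases in time. These results do not decide whether the claim singled out by an equilibrium can be reached.

In this paper we settle that question for nondegenerate equilibria (Definition 2.1), with $C\neq0$ and relative risk aversions lying between positive constants. Theorem 2.2 gives an exact criterion and the strategies, for any Gaussian noise satisfying conditions (A) and (B) below. For power utilities it extends the criterion of [1] to all $H\in(0,1)$.

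For other utilities the answer changes at $H=\frac12$. The logarithm of the pricing density is, up to a constant, a Wiener integral. When $H<\frac12$, the variance of the corresponding indefinite integral exceeds its terminal value shortly before $T$. We compute this excess exactly. The equilibrium state must run the heat equation backward for that length of time, which leads to Theorems 2.4 and 2.6.

Several tools are borrowed. The reduction to a static problem is the martingale method [13], as in [1], [9]. The integral is defined through the S-transform, following Bender [2]. Lemma 3.2 and the use of chaos expansions to test attainability follow [5]. The kernel (2.14) is that of Molchan's martingale; see [16]. The last step in the proof of Theorem 2.6 is a form of Widder's theorem [17]. The backward heat equation and mixtures of powers also occur, for a different reason, in inverse investment problems for Brownian markets [12], [14].

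Section 2 describes the game and states the results, and Section 3 collects the calculus that we need. The general theorem is proved in Section 4 and the results on fBm in Section 5. The variance computation is in the Appendix.

**2. Nash Equilibria of the Linear Game with General Utilities.** The noise $B$ is a continuous centered Gaussian process on $[0,T]$ under a measure $\mu$, with $B_0=0$. Its completed natural filtration is $(\mathcal F_t)$, and all random variables are $\mathcal F_T$ measurable. The $\beta_i$ are Borel functions without zeros. The players in a set $\mathcal C\subset\{1,\dots,N\}$ consume. For the others, $u_i=0$ and the time integral in (1.2) is omitted.

Each of the utilities $U_i,V_i$ is a $C^2$ function $U$ on $(0,\infty)$ such that, for some $p\ge1$,

$$U'>0,\qquad \frac1p\le-\frac{yU''(y)}{U'(y)}\le p. \tag{2.1}$$

We put $U(0)=U(0+)$, $U'(0)=\infty$, and $U=-\infty$ on $(-\infty,0)$. For $i\in\mathcal C$ let $I_i=(V_i')^{-1}$. We assume that $\alpha_i$ is Borel, positive and bounded, and that

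$$\int_0^T\Big(\alpha_iI_i(\alpha_i)+|V_i(I_i(\alpha_i))|\Big)dt<\infty. \tag{2.2}$$

This holds if $\inf\alpha_i>0$. For $V_i(u)=c_iu^{\gamma_i}/\gamma_i$ it says that $\alpha_i^{\gamma_i/(\gamma_i-1)}$ is integrable, as the budget equation of [1] also requires.

Let $\mathcal H$ be the Cameron–Martin space of $B$, and let $\mathcal D$ be the space of continuous piecewise linear functions on $[0,T]$ that vanish at $0$. Our first condition on the noise is:

**(A)** $\mathcal D$ is a dense subspace of $\mathcal H$.

By the Cameron–Martin theorem there is then a measure $\hat\mu\sim\mu$ under which $\hat B_t=B_t+Ct$ has the original law of $B$. We write $\hat E$ for its expectation and $L^2$ for $L^2(\hat\mu)$. For $h\in\mathcal H$, let $\hat h$ be the element of the first chaos of $\hat B$ with $\hat E\{\hat h\hat B_t\}=h(t)$. Let $\xi$ be this element for $h(t)=Ct$, and put $\xi_s=\hat E\{\xi|\mathcal F_s\}$ and $\sigma_s^2=\hat E\xi_s^2$. The density of $\hat\mu$ with respect to $\mu$ on $\mathcal F_s$ is

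$$\rho_s=\exp(\sigma_s^2/2-\xi_s). \tag{2.3}$$

Integrands and their Wick integrals are defined in Definition 3.1. The second condition is a precise form of the representation postulated in [1, (5.20)]:

**(B)** There is a Borel kernel $\zeta_s(t)$, vanishing for $t>s$, with $\sup_s\int_0^T|\zeta_s(t)|dt<\infty$, such that each $\zeta_s$ is an integrand and $\xi_s=\int_0^s\zeta_s\,d\hat B$. The variables $\xi_{s,t}=\int_0^t\zeta_s\,d\hat B$ have uniformly bounded variances.

We write $R_t(s,s')=\hat E\{\xi_{s,t}\xi_{s',t}\}$ and $q_s(t)=R_t(s,s)$.

A strategy $(u_i,v_i)$ is *admissible* if $e^{-rt}\beta_iv_i$ is an integrand and $u_i\ge0$ is measurable and adapted, with

$$A_i(u_i):=\int_0^Te^{-rt}\alpha_iu_i\,dt\in L^2.$$

As in [1, (4.6)], equation (1.1) means that

$$e^{-rt}X_t=x-\sum_{i\in\mathcal C}\int_0^te^{-rs}\alpha_iu_i\,ds+\int_0^te^{-rs}\sum_{i=1}^N\beta_iv_i\,d\hat B_s. \tag{2.4}$$

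The pay-offs are well defined in $[-\infty,\infty)$. Indeed, $V_i(u)\le V_i(I_i(\alpha_i))+\alpha_iu$, the function $U_i$ has an affine majorant, and $L^2\subset L^1(\mu)$.

DEFINITION 2.1. *An admissible profile is a Nash equilibrium if all pay-offs are finite and no player gains by an admissible unilateral deviation. It is nondegenerate if some player has such a deviation, profitable or not, under which $X_T$ is bounded below by a positive constant.*

Nondegeneracy is automatic when at most one player consumes, since that player can stop consuming and cancel the exposure of the others. It is also automatic if the profile resists all deviations from the $L^2$ completion of the strategy space, which is the type of space used in [1]. This is shown at the end of Section 4.

The first condition for equilibrium will be that, for some utility $U$,

$$U_i=b_iU+d_i,\qquad b_i>0,\quad d_i\in\mathbb R,\quad i=1,\dots,N. \tag{2.5}$$

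Given (2.5), put $I=(U')^{-1}$. For $m>0$ define

$$\begin{aligned}g_T(z)&=e^{-rT}I\big(me^{-rT+\sigma_T^2/2-z}\big),\\ g_s(z)&=\sum_{i\in\mathcal C}e^{-rs}\alpha_i(s)\,I_i\big(mb_i\alpha_i(s)e^{-rs+\sigma_s^2/2-z}\big),\qquad s<T.\end{aligned} \tag{2.6}$$

Let $\nu$ be Lebesgue measure on $[0,T)$ plus a unit mass at $T$. We fix $m$ by the budget equation

$$\int\hat E\{g_s(\xi_s)\}\,\nu(ds)=x. \tag{2.7}$$

By (2.1) and (2.2), the left side is finite, continuous and strictly decreasing in $m$, from $\infty$ to $0$. So there is exactly one solution.

Let $\mathcal N_q$ be the centered normal law with variance $q$, and let $P_q$ denote convolution with $\mathcal N_q$. Put $\phi_s=P_{\sigma_s^2}g_s$ and $a_n(s)=\phi_s^{(n)}(0)$. For $j=0,1$ consider the series of Wick powers

$$\Psi_j(t)=\sum_{n\ge0}\frac1{n!}\int_{[t,T]}\zeta_s(t)^j\,a_{n+j}(s)\,\xi_{s,t}^{\diamond n}\,\nu(ds). \tag{2.8}$$

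Its terms are orthogonal in $L^2$, and the sum of their squared norms is the deterministic quantity

$$\Sigma_j(t)=\sum_{n\ge0}\frac1{n!}\iint_{[t,T]^2}\big(\zeta_s(t)\zeta_{s'}(t)\big)^j a_{n+j}(s)a_{n+j}(s')R_t(s,s')^n\,\nu(ds)\nu(ds'). \tag{2.9}$$

THEOREM 2.2. *Assume (2.1), (2.2), (A), (B) and $C\ne0$. A nondegenerate Nash equilibrium exists if and only if (2.5) holds and*

$$\Sigma_0(t)<\infty\ \text{ for every }t\in(0,T),\qquad \Sigma_1(t)<\infty\ \text{ for almost every }t. \tag{2.10}$$

*The nondegenerate equilibria are then exactly the admissible profiles which satisfy, almost everywhere,*

$$u_i(t)=I_i\big(mb_i\alpha_i(t)e^{-rt}\rho_t\big)\quad(i\in\mathcal C),\qquad e^{-rt}\sum_{i=1}^N\beta_i(t)v_i(t)=\Psi_1(t). \tag{2.11}$$

*They all produce the state*

$$X_t=e^{rt}\Psi_0(t)\quad(t>0),\qquad X_T=I(me^{-rT}\rho_T). \tag{2.12}$$

A *mixture of powers* is a function $y\mapsto\int y^{-\lambda}\Pi(d\lambda)$, where $\Pi$ is a finite nonnegative measure on $(0,\infty)$. With $y=e^{-z}$ it becomes a *mixture of exponentials*. On such functions we define $P_q$ for negative $q$ as well, by $P_qe^{\lambda z}=e^{\lambda z+q\lambda^2/2}$.

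COROLLARY 2.3. *In the setting of Theorem 2.2, assume (2.5). Then (2.10) holds in each of the following cases:*

(a) *$q_s(t)\le\sigma_s^2$ for all $t\le s$;*

(b) *every $g_s$ is a mixture of exponentials, as happens when $I$ and all the $I_i$ are mixtures of powers.*

*In both cases $X_t>0$ for every $t$, and*

$$\Psi_j(t)=\int_{[t,T]}\zeta_s(t)^j\,\big(P_{\sigma_s^2-q_s(t)}\,g_s^{(j)}\big)(\xi_{s,t})\,\nu(ds). \tag{2.13}$$

Case (b) contains the existence criterion of [1], for every noise satisfying (A) and (B).

For the rest of this section, $B$ is an fBm with $H\in(0,1)$, and we keep (2.1), (2.2) and $C\ne0$. Lemma 7.1 shows that (A) and (B) hold, with

$$\zeta_s(t)=\frac C{\kappa_H}\big(t(s-t)\big)^{\frac12-H}\quad(0<t<s),\qquad \kappa_H=2H\,\Gamma(\tfrac32-H)\,\Gamma(H+\tfrac12). \tag{2.14}$$

Define, with $\theta_{1/2}\equiv1$,

$$\theta_H(t)=1+\frac{\Gamma(2H)}{\Gamma(H-\frac12)\Gamma(H+\frac12)}\int_{1/2}^t\big(w(1-w)\big)^{H-\frac32}dw,\qquad 0<t<1. \tag{2.15}$$

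If $H<\frac12$, this function decreases strictly from $+\infty$ to $-\infty$. It therefore has a unique zero $\tau_H\in(\frac12,1)$, and we put

$$\Delta=D_H\,C^2T^{2-2H},\qquad D_H=\frac1{\kappa_H}\int_{\tau_H}^1\big(w(1-w)\big)^{\frac12-H}|\theta_H(w)|\,dw\in(0,\infty). \tag{2.16}$$

THEOREM 2.4. (a) *If $H\ge\frac12$, a nondegenerate equilibrium exists if and only if (2.5) holds.*

(b) *Let $H<\frac12$, and let $I_i$ be a mixture of powers for each $i\in\mathcal C$. A nondegenerate equilibrium exists if and only if (2.5) holds and $g_T=P_\Delta\chi$ for some $\chi\in L^2(\mathcal N_{\sigma_T^2+\Delta})$. The latter condition holds if and only if $g_T$ extends to an entire function with*

$$\iint_{\mathbb R^2}|g_T(z_1+\mathrm iz_2)|^2\exp\Big(-\frac{z_1^2}{2\sigma_T^2+\Delta}-\frac{z_2^2}{\Delta}\Big)dz_1dz_2<\infty. \tag{2.17}$$

COROLLARY 2.5. *Assume (2.5) and the hypotheses of Theorem 2.4(b).*

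(a) *If $U'(y)=\sum_{k=1}^nc_ky^{-p_k}$, with $n\ge2$, $c_k>0$ and distinct $p_k>0$, then there is no nondegenerate equilibrium, for any $T$ and $x$.*

(b) *If $I(e^{-z})=e^z+\mathcal N_1((-\infty,z])$, then there is one if and only if $T\le(D_HC^2)^{-1/(2-2H)}$.*

For example, take $U(y)=y^{1/2}+y^{1/3}$ and power running utilities. Then a nondegenerate equilibrium exists exactly when $H\ge\frac12$.

The last theorem removes the restriction on the running utilities. We call an equilibrium *solvent* if it is nondegenerate and $X_t\ge0$ a.s. for every $t$.

THEOREM 2.6. *Let $H<\frac12$ and let the $\alpha_i$ be constants. Let $T$ and $x$ vary, the other data being fixed. The following are equivalent:*

(a) *for each $T$ in an unbounded set, a solvent equilibrium exists for some $x>0$;*

(b) *a solvent equilibrium exists for all $T>0$ and $x>0$;*

(c) *(2.5) holds, and both $I$ and $I_0(y):=\sum_{i\in\mathcal C}\alpha_iI_i(b_i\alpha_iy)$ are mixtures of powers.*

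*If a solvent equilibrium exists for a single pair $(T,x)$, then $I(e^{-z})$ and $I_0(e^{-z})$ extend to entire functions.*

**3. Gaussian Noise Calculus.** Conditions (A) and (B) are in force. The S-transform of $Y\in L^2$ is

$$SY(h)=\hat E\big\{Y\exp(\hat h-\tfrac12\|h\|_{\mathcal H}^2)\big\},\qquad h\in\mathcal H. \tag{3.1}$$

We use the following standard facts; see [11]. The function $SY$ is continuous, and its values on a dense set determine $Y$. If $Y$ is $\mathcal F_t$ measurable, then $SY(h)$ depends only on $h|_{[0,t]}$. If $Y=\sum Y_n$ is the chaos expansion, then $SY(\lambda h)=\sum\lambda^nSY_n(h)$. For $Z,Z'$ in the first chaos,

$$S(g(Z))(h)=(P_{\hat EZ^2}\,g)(\hat E\{Z\hat h\}), \tag{3.2}$$

$$S(Z^{\diamond n})(h)=\hat E\{Z\hat h\}^n,\qquad \hat E\{Z^{\diamond n}Z'^{\diamond n}\}=n!\,\hat E\{ZZ'\}^n. \tag{3.3}$$

In particular, for $q>0$ the operator $P_q$ maps $L^2(\mathcal N_q)$ bijectively onto the entire functions $\sum a_nz^n/n!$ with $\sum a_n^2q^n/n!<\infty$. This sum is the squared norm of the preimage. We call this the Hermite isometry.

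Since $L^2$ is separable, a family in $L^2$ whose S-transform is measurable in a parameter is strongly measurable. We always use a jointly measurable version of such a family.

DEFINITION 3.1. *A measurable adapted process $\psi$ is an integrand if $\psi_t\in L^2$ for almost every $t$, the function $t\mapsto S\psi_t(h)$ is integrable for each $h\in\mathcal D$, and for every $t\in[0,T]$ there is an $\mathcal F_t$ measurable $M_t\in L^2$ with*

$$SM_t(h)=\int_0^tS\psi_s(h)\,h'(s)\,ds,\qquad h\in\mathcal D. \tag{3.4}$$

*We then write $M_t=\int_0^t\psi\,d\hat B$.*

This is the definition of [2], with $\mathcal D$ as the test space. Equation (3.4) is the duality relation of the Skorokhod integral, tested on Wick exponentials (see [5, Section 2]). No Malliavin differentiability is required of $\psi$. The integral of a deterministic integrand has a linear S-transform, so it lies in the first chaos.

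Let $\mathcal M$ be the linear space of all terminal values $M_T$. Its elements have $\hat\mu$-mean zero. For $h\in\mathcal D$ write $h^t=h(\cdot\wedge t)$, which again belongs to $\mathcal D$.

LEMMA 3.2. *If $M_t=\int_0^t\psi\,d\hat B$, then $SM_t(h)=SM_T(h^t)$ for $h\in\mathcal D$.*

*Proof:* For $s\le t$, adaptedness gives $S\psi_s(h^t)=S\psi_s(h)$. Since $(h^t)'=h'1_{[0,t]}$, the claim follows from (3.4). $\square$

A *trigonometric polynomial* will mean a real linear combination of sines and cosines of finite sums $\sum_k\lambda_k\hat B_{t_k}$. By the uniqueness theorem for characteristic functions, these are dense in $L^2(\tilde\mu)$ for every finite measure $\tilde\mu\ll\hat\mu$.

LEMMA 3.3. *The space $\mathbb R+\mathcal M$ contains all trigonometric polynomials. It also contains $e^{-\delta\xi^2}$ for all small $\delta>0$.*

*Proof:* Let $k$ be a step function or a multiple of $\zeta_T$. Put $Z_t=\int_0^tk\,d\hat B$ and

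$$e_t=\exp\big(\mathrm iZ_t+\tfrac12\hat EZ_t^2-\tfrac12\hat EZ_T^2\big).$$

By (3.2), $Se_t(h)=e_0\exp(\mathrm i\int_0^tkh')$. Hence $e_t=e_0+\int_0^t\mathrm ik(s)e_s\,d\hat B_s$, and $e_T=e^{\mathrm iZ_T}$. Step functions give the first assertion.

For $k=\lambda\zeta_T$ we have $|e_t|\le e^{\lambda^2\bar q/2}$, where $\bar q=\sup_tq_T(t)$. If $2\delta\bar q<1$, this bound allows us to integrate (3.4) against $\mathcal N_{2\delta}(d\lambda)$. The resulting terminal value is $e^{-\delta\xi^2}$. $\square$

We fix such a $\delta$ and put $W=e^{-\delta\xi^2}/\hat Ee^{-\delta\xi^2}$. Thus $W$ is positive and bounded, and $W-1\in\mathcal M$. Finally, we quote a description of the range of the heat operator.

THEOREM 3.4. *([6, Theorem 3.2]) Let $0<\Delta<2q$. The map taking $\chi$ to the analytic continuation of $P_\Delta\chi$ is a bijection from complex $L^2(\mathcal N_q)$ onto the entire functions that are square integrable with respect to $\exp(-z_1^2/(2q-\Delta)-z_2^2/\Delta)\,dz_1dz_2$.*

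**4. Proof of Theorem 2.2.** We first derive the first order conditions. This needs care, because $\mathcal M$ need not be closed and every deviation must keep $X_T\ge0$. Below, $c$ denotes positive constants.

By (2.1), a utility $U$ satisfies $U'(y/2)\le2^pU'(y)$. Also, the logarithmic derivative of $z\mapsto(U')^{-1}(e^{-z})$ lies in $[1/p,p]$.

PROPOSITION 4.1. *An admissible profile is a nondegenerate equilibrium if and only if there are constants $y_i>0$ such that, almost everywhere,*

$$U_i'(X_T)=y_ie^{-rT}\rho_T\quad(1\le i\le N),\qquad V_i'(u_i(t))=y_ie^{-rt}\alpha_i(t)\rho_t\quad(i\in\mathcal C). \tag{4.1}$$

*Proof:* Fix a player and drop the index $i$. Put $Y=e^{-rT}X_T$, $\bar U(y)=U_i(e^{rT}y)$ and $\omega_t=e^{-rt}\alpha_i(t)$. This player can attain exactly the pairs $(\tilde u,\tilde Y)$ with $\tilde u$ admissible and

$$\tilde Y+A(\tilde u)-Y-A(u)\in\mathcal M. \tag{4.2}$$

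Note also that $\hat EA(\tilde u)=E\int_0^T\rho_t\omega_t\tilde u_t\,dt$.

*Sufficiency.* Assume (4.1). For $\lambda>0$ we have

$$|V_i(I_i(\lambda\alpha_i))-V_i(I_i(\alpha_i))|\le e^{(p+1)|\log\lambda|}\,\alpha_iI_i(\alpha_i),$$

and a similar bound holds for $U_i$. By (2.2) and (2.3), the pay-offs are finite. By concavity and (4.1), the gain from a deviation is at most $y_i\hat E\{\tilde Y+A(\tilde u)-Y-A(u)\}=0$.

Moreover, $Y\ge ce^{-p|\xi|}\ge c_1W$ for some $c_1>0$. So $Y+c_1(1-W)\ge c_1$ is attainable, and the equilibrium is nondegenerate.

*Necessity.* Start with a player who has the deviation required in Definition 2.1. By dropping consumption, this player can attain a pair $(0,Y^0)$ with $Y^0\ge c_0>0$.

*Step 1: a bound on marginal utility.* Every utility satisfies $yU'(y)\le c(1+|U(y)|)$. To see this, compare $yU'(y)$ with $U(2y)-U(y)\le U(1)-U(y)$ when $y\le\frac12$, and with $U(y)-U(y/2)\le U(y)-U(1)$ when $y\ge2$. Consequently,

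$$0\le U(y)-U((1-\varepsilon)y)\le c\varepsilon(1+|U(y)|),\qquad0<\varepsilon\le\tfrac12. \tag{4.3}$$

Let $Q$ be the square of a trigonometric polynomial, with $\hat EQ=1$. By Lemma 3.3, the pair

$$\big((1-\varepsilon)u,\ (1-\varepsilon)Y+\varepsilon(Y^0-c_0+c_0Q)\big)$$

is attainable. Since the pay-off is finite, $\bar U(Y)$ and $V(u)$ are integrable. Optimality and (4.3) therefore give

$$E\big\{\bar U((1-\varepsilon)Y+\varepsilon c_0Q)-\bar U((1-\varepsilon)Y)\big\}\le c\varepsilon,$$

with $c$ independent of $Q$ and $\varepsilon$. The integrand is at least $\varepsilon c_0Q\,\bar U'(Y+\varepsilon c_0Q)$. By monotone convergence,

$$\hat E\{ZQ\}\le c/c_0,\qquad\text{where } Z=\bar U'(Y)/\rho_T.$$

The choice $Q=1$ shows that $Y>0$ and $Z\in L^1(\hat\mu)$. Trigonometric polynomials are dense in $L^2((1+Z)\hat\mu)$, so

$$y_*:=\sup_Q\hat E\{ZQ\}=\operatorname{ess\,sup}Z\in(0,\infty).$$

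Thus $\bar U'(Y)\le y_*\rho_T$. This implies $Y\ge ce^{-p|\xi|}\ge c_1W$ for some $c_1>0$.

*Step 2: the terminal condition.* The pair $(u,Y+\varepsilon(Q-W))$ is attainable, and its second component is at least $Y/2$ for small $\varepsilon$. Since $Q$ and $W$ are bounded, we may differentiate the pay-off at $\varepsilon=0$ by dominated convergence. We obtain $\hat E\{ZQ\}\le\hat E\{ZW\}$. Taking the supremum over $Q$ gives $\hat E\{(y_*-Z)W\}\le0$. As $Z\le y_*$ and $W>0$, it follows that $Z=y_*$ a.s.

*Step 3: consumption.* Suppose that the player consumes. Put $\dot u=(u\wedge1)1_{\{V'(u)<y_*\rho\omega\}}$. The pair $(u-\varepsilon\dot u,Y+\varepsilon A(\dot u))$ is attainable. Dominated convergence, justified by (4.3), gives

$$E\int_0^T\dot u\,\big(y_*\rho\omega-V'(u)\big)dt\le0.$$

Hence $V'(u)\ge y_*\rho\omega$ almost everywhere.

The pair $(u+\varepsilon,Y-\varepsilon A(1)W)$ is attainable too. Apply monotone convergence to the running term and dominated convergence to the terminal term. This gives

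$$E\int_0^TV'(u)\,dt\le y_*A(1)=E\int_0^Ty_*\rho\omega\,dt.$$

So $V'(u)=y_*\rho\omega$, and (4.1) holds for this player.

Finally, every player can attain $Y+c_1(1-W)\ge c_1$. Steps 1–3 therefore apply to all players. $\square$

Now let $C\ne0$. Then $\sigma_s>0$ for $s>0$, because $\hat E\{\xi_s\hat B_s\}=Cs$. If (4.1) holds, the law of $X_T$ charges every open interval in $(0,\infty)$, and $U_i'(X_T)/y_i$ does not depend on $i$. By continuity, (2.5) holds, and $y_i=mb_i$ for some $m>0$. Taking $\hat E$ in (2.4) at $t=T$ shows that $m$ solves (2.7).

Thus (2.5) is necessary. Under (2.5), the nondegenerate equilibria are exactly the admissible profiles in which $u_i$ is given by (2.11) and $\psi=e^{-rt}\sum\beta_iv_i$ satisfies

$$x+\int_0^T\psi\,d\hat B=G,\qquad\text{where } G:=\int g_s(\xi_s)\,\nu(ds). \tag{4.4}$$

It remains to decide when (4.4) has a solution. Conditions (2.1) and (2.2) give

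$$g_s/p\le g_s'\le pg_s,\qquad g_s(z)\le g_s(0)e^{p|z|},\qquad\int g_s(0)\,\nu(ds)<\infty. \tag{4.5}$$

In particular, the rates $u_i$ in (2.11) are admissible and $G\in L^2$. The functions $\phi_s$ satisfy the same differential inequalities, and $\phi_s(z)\le cg_s(0)e^{p|z|}$.

For $h\in\mathcal H$ put $\ell_{s,t}(h)=\hat E\{\xi_{s,t}\hat h\}$. For $h\in\mathcal D$ this equals $\int_0^t\zeta_sh'$. Define

$$\Phi_j(t,h)=\int_{[t,T]}\zeta_s(t)^j\,\phi_s^{(j)}(\ell_{s,t}(h))\,\nu(ds). \tag{4.6}$$

For $j=0$ we consider all $t\in(0,T]$. For $j=1$ we consider those $t$ for which $\int|\zeta_s(t)|g_s(0)\nu(ds)<\infty$; by (B) and Fubini's theorem, this is almost every $t$. In both cases $\Phi_j(t,\cdot)$ is continuous on $\mathcal H$.

LEMMA 4.2. *For such $t$, the function $\Phi_j(t,\cdot)$ is the S-transform of an element of $L^2$ if and only if $\Sigma_j(t)<\infty$. That element is then $\Psi_j(t)$.*

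*Proof:* The Hermite isometry and (4.5) give $|a_n(s)|\le c\sqrt{n!}\,\sigma_t^{-n}g_s(0)$ for $s\ge t$. So each term of (2.8) is a Bochner integral in the $n$th chaos. The same bound allows us to expand $\Phi_j(t,\lambda h)$ in powers of $\lambda$ under the integral sign. By (3.3), the coefficient of $\lambda^n$ is the S-transform of the $n$th term of (2.8).

An element of $L^2$ with S-transform $\Phi_j(t,\cdot)$ must therefore have the chaos expansion (2.8). By (3.3) again, this series converges in $L^2$ exactly when $\Sigma_j(t)<\infty$, and its sum then has the required S-transform. $\square$

By (3.2), for $h\in\mathcal D$ we have $SG(h^t)=\int\phi_s(\ell_{s,t}(h))\,\nu(ds)$. We evaluate this in two ways: by splitting the integral at $s=t$, and by the chain rule in $t$ together with Fubini's theorem. The result is

$$SG(h^t)=S\Big(\int_0^tg_s(\xi_s)ds\Big)(h)+\Phi_0(t,h)=x+\int_0^t\Phi_1(s,h)h'(s)\,ds, \tag{4.7}$$

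where $\Phi_1(\cdot,h)$ is integrable.

Suppose that $\psi$ solves (4.4). By Lemma 3.2, (2.4) and (4.7), the S-transform of $e^{-rt}X_t$ equals $\Phi_0(t,\cdot)$ on $\mathcal D$, and hence on $\mathcal H$. Lemma 4.2 gives $\Sigma_0(t)<\infty$ and (2.12).

Differentiating in $t$ also gives $S\psi_t(h)h'(t)=\Phi_1(t,h)h'(t)$ for almost every $t$. Apply this to a countable set of functions $h\in\mathcal D$ which is dense in $\mathcal H$ and whose members have no zero slope. Such a set is obtained by adding small linear functions to a countable dense set. We find that $S\psi_t=\Phi_1(t,\cdot)$ for almost every $t$. Thus $\Sigma_1(t)<\infty$ and $\psi_t=\Psi_1(t)$ almost everywhere.

Conversely, assume (2.10). The processes

$$\psi_t=\Psi_1(t),\qquad M_t=\Psi_0(t)+\int_0^tg_s(\xi_s)\,ds-x,\qquad M_0=0,$$

are adapted. By (4.7) they satisfy (3.4). Since $\Psi_0(T)=g_T(\xi)$, the integrand $\psi$ solves (4.4). The choice $v_1=e^{rt}\psi/\beta_1$, and $v_i=0$ for $i>1$, gives an equilibrium. This proves Theorem 2.2. $\square$

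*Proof of Corollary 2.3:* In case (b), the bound (4.5) forces the mixing measure of $g_s$ to be carried by $(0,p]$. In both cases we therefore have

$$0\le P_{\sigma_s^2-q_s(t)}\,g_s^{(j)}(z)\le cg_s(0)e^{p|z|}.$$

So the right side of (2.13) is a Bochner integral in $L^2$. By (3.2) and the semigroup property, its S-transform is $\Phi_j(t,\cdot)$. Lemma 4.2 gives (2.10) and (2.13). For $j=0$, the term $s=T$ is strictly positive. $\square$

*Remark*: Proposition 4.1 and its proof remain valid if $\mathcal M$ is replaced by its closure, which consists of all centered elements of $L^2$. In this completed game every equilibrium is nondegenerate. Indeed, since $x>0$, some player has $\hat E\{Y+A_i(u_i)\}>0$ and can attain this constant as the discounted terminal state.

Hence our nondegenerate equilibria are exactly the admissible profiles that resist all deviations from the completion. Also, for $C\ne0$, condition (2.5) alone is necessary and sufficient in the completed game. Condition (2.10) decides whether that equilibrium is realized by processes satisfying (2.4).

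*Remark*: The hypothesis $C\ne0$, which is not stated in [1], cannot be dropped. Let $C=0$, and for a constant $F>0$ take $v_i=0$ and $u_i=I_i(e^{r(T-t)}\alpha_iU_i'(F))$. Exactly one $F$ makes $X_T=F$. This profile satisfies (4.1), whether or not (2.5) holds.

**5. Fractional Brownian Motion with Arbitrary Hurst Parameter.** Lemma 7.1 gives

$$q_s(t)=\frac{C^2s^{2-2H}}{\kappa_H}\int_0^{t/s}\big(w(1-w)\big)^{\frac12-H}\theta_H(w)\,dw,\qquad\sigma_s^2=q_s(s), \tag{5.1}$$

and shows that $\theta_H>0$ when $H\ge\frac12$.

*Proof of Theorem 2.4:* If $H\ge\frac12$, then $q_s$ is increasing on $[0,s]$, and Corollary 2.3(a) applies.

Let $H<\frac12$. By (5.1), $q_T$ has a unique maximum, at $t=\tau_HT$, and its value is $\bar q=\sigma_T^2+\Delta$. By the proof of Corollary 2.3, the part of (4.6) coming from $s<T$ is the S-transform of an element of $L^2$. Apply the argument of Lemma 4.2 to the remaining term $s=T$. It shows that (2.10) is equivalent to

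$$\sum_n\frac{a_n(T)^2q_T(t)^n}{n!}<\infty\ \text{ for all }t,\qquad\sum_n\frac{a_{n+1}(T)^2q_T(t)^n}{n!}<\infty\ \text{ for almost all }t.$$

The first condition is equivalent to $\sum a_n(T)^2\bar q^{\,n}/n!<\infty$. It implies the second, because $q_T(t)<\bar q$ for $t\ne\tau_HT$.

By the Hermite isometry, this condition says that $P_{\sigma_T^2}g_T=P_{\bar q}\chi$ for some $\chi\in L^2(\mathcal N_{\bar q})$. Both $g_T$ and $P_\Delta\chi$ belong to $L^2(\mathcal N_{\sigma_T^2})$, where $P_{\sigma_T^2}$ is injective. So the condition is equivalent to $g_T=P_\Delta\chi$. Theorem 3.4 turns this into (2.17). $\square$

*Proof of Corollary 2.5:* Put $f(z)=I(e^{-z})$. Then $g_T$ is a positive multiple of a translate of $f$. Both utilities satisfy (2.1): in (a) the relative risk aversion is an average of the $p_k$, and in (b) the ratio $f'/f$ is positive and tends to $1$ at $\pm\infty$.

(a) Suppose that $f$ is entire. On any disc about $0$ that is free of zeros of $f$, analytic continuation gives

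$$\sum_kc_ke^{-p_k\log f(z)}=e^{-z}.$$

The left side would be unbounded near a zero of $f$ of least modulus, since the largest $p_k$ dominates there. So $f$ has no zeros, and $\log f$ is a nonconstant entire function. It omits every zero of $w\mapsto\sum c_ke^{-p_kw}$. As $n\ge2$, Hadamard's factorization theorem shows that there are infinitely many such zeros. This contradicts Picard's theorem.

(b) Here $f=e^z+P_11_{(0,\infty)}$. The exponential term satisfies the condition of Theorem 2.4(b) for every $\Delta$. If $\Delta\le1$, any translate of the second term is the image under $P_\Delta$ of a bounded function.

If $\Delta>1$ and such a translate equals $P_\Delta\chi$, then injectivity of $P_1$ shows that the indicator of a half-line equals $P_{\Delta-1}\chi$ almost everywhere. This is impossible, because $P_{\Delta-1}\chi$ is continuous. $\square$

For Theorem 2.6 we must separate the contributions of the different dates $s$ to the state. We do so by shifting the noise in directions which suppress all dates but one.

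Let $\mathcal L$ be the cone of everywhere finite functions $\int e^{\lambda z}\Pi(d\lambda)$, with $\Pi$ a nonnegative measure on $\mathbb R$. It is closed under finite pointwise limits, since bounded exponential moments give tightness and uniform integrability. For $q>0$, let $\mathcal P_q$ be the set of $F$ with $e^{z^2/(2q)}F(z)\in\mathcal L$. Equivalently, $F$ is an everywhere finite convolution $P_q\Pi$ with a nonnegative measure $\Pi$.

The members of $\mathcal P_q$ are entire. The cone $\mathcal P_q$ is closed under translations, everywhere finite nonnegative mixtures of translates, and finite pointwise limits.

LEMMA 5.1. (a) *If $0\le Y\in L^2$, $h,k\in\mathcal H$ and $q=\|k\|_{\mathcal H}^2>0$, then $z\mapsto SY(h+zk/q)$ belongs to $\mathcal P_q$.*

(b) *Let $F\ge0$ be continuous and exponentially bounded, and let $0<q'<q$. If $P_{q'}F\in\mathcal P_q$, then $F\in\mathcal P_{q-q'}$.*

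(c) *If $F\in\mathcal P_q$ for arbitrarily large $q$, then $F\in\mathcal L$.*

*Proof:* For (a), observe that

$$e^{z^2/(2q)}SY(h+zk/q)=\hat E\big\{Ye^{\hat h-\|h\|^2/2}\,e^{z(\hat k-\langle h,k\rangle)/q}\big\}.$$

For (b), write $P_{q'}F=P_q\Pi=P_{q'}(P_{q-q'}\Pi)$ and use the uniqueness of two-sided Laplace transforms. For (c), let $q\to\infty$ in $e^{z^2/(2q)}F\in\mathcal L$. $\square$

LEMMA 5.2. *Let $H<\frac12$ and $\tau=\tau_H$. There are functions $l_1,l_2\in C^2[\tau,1]$ and a point $w_0\in(\tau,1)$, depending only on $H$, such that*

$$l_1(1)=0,\quad l_1<0\text{ on }[\tau,1),\qquad l_2(w_0)=0,\quad l_2(w)\le-c(w-w_0)^2.$$

*For every $T$, each of them has the form $w\mapsto\ell_{wT,\tau T}(h)$ for some $h\in\mathcal D$.*

*Proof:* Put $\eta=\frac12-H\in(0,\frac12)$. Let $\Lambda$ be the linear space of functions

$$l(w)=\int_0^{\tau/2}\big(s(w-s)\big)^\eta\varphi(s)\,ds,\qquad w\in[\tau,1],$$

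with $\varphi$ a step function supported in $[0,\tau/2]$. By (2.14), each $l\in\Lambda$ has the required form: take for $h'$ a multiple of $\varphi(\cdot/T)$.

The closure of $\Lambda$ in $C^2[\tau,1]$ contains $(w-s)^\eta$ for $0<s<\tau/2$. Differentiating in $s$ and letting $s\to0$, we see that it contains $w^\eta$, $w^{\eta-1}$ and $w^{\eta-2}$.

Fix $w_1\in(\tau,1)$. Choose $l_0,\tilde l_1,\tilde l_2\in\Lambda$ sufficiently close in $C^2$ to

$$w^\eta,\qquad-w^{\eta-1},\qquad-w^{\eta-2}(w-w_1)^2,$$

respectively. Then $l_0>0$ and $\tilde l_1/l_0$ is strictly increasing. The ratio $\tilde l_2/l_0$ has a unique maximum, at an interior point $w_0$ where its second derivative is negative. Now put $l_j=\tilde l_j-\max(\tilde l_j/l_0)\,l_0$. $\square$

*Proof of Theorem 2.6:* Under (2.5), put $f(z)=I(e^{-z})$ and $f_0(z)=I_0(e^{-z})$. With $z_s=rs-\log m-\sigma_s^2/2$, we have

$$g_T=e^{-rT}f(\cdot+z_T),\qquad g_s=e^{-rs}f_0(\cdot+z_s)\quad(s<T).$$

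Corollary 2.3(b) therefore shows that (c) implies (b). Clearly (b) implies (a).

Suppose that a solvent equilibrium exists for the horizon $T$, so that (2.5) holds. Put $t=\tau T$. Let $l$ be one of the functions in Lemma 5.2, and let $h\in\mathcal D$ represent it. For $s_*\in(t,T]$, define $k\in\mathcal H$ by $\hat k=\xi_{s_*,t}$, and put $q=q_{s_*}(t)$. Apply Lemma 5.1(a) to $Y=e^{-rt}X_t$ and the shift $nh$. By (4.6), the cone $\mathcal P_q$ contains

$$F_n(z)=\phi_T\Big(nl(1)+\frac{zR_t(T,s_*)}q\Big)+T\int_\tau^1\phi_{wT}\Big(nl(w)+\frac{zR_t(wT,s_*)}q\Big)dw. \tag{5.2}$$

We let $n\to\infty$, using the bound $\phi_s(z+y)\le\phi_s(z)e^{y/p}$ for $y\le0$, which follows from (4.5).

First take $l=l_1$ and $s_*=T$. The integral in (5.2) tends to zero, so $\phi_T\in\mathcal P_{\sigma_T^2+\Delta}$. By Lemma 5.1(b),

$$f\in\mathcal P_\Delta. \tag{5.3}$$

Next take $l=l_2$ and $s_*=w_0T$. The first term of (5.2) is now exponentially small in $n$. The function $\phi_s(z)$ is jointly continuous for $s<T$. Also,

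$$R_t(s,s_*)=\int_0^t\zeta_s'(w)\,(k(t)-k(w))\,dw$$

is continuous in $s>t$; see (7.2). Substitute $w=w_0+y/\sqrt n$ in (5.2). The new integrand is dominated by a multiple of $e^{-cy^2/p}$, and so

$$\sqrt n\,F_n(z)\longrightarrow T\int_{\mathbb R}\phi_{s_*}\big(z+\tfrac12l_2''(w_0)y^2\big)dy.$$

Write $F^\sharp(z)=\int_{\mathbb R}F(z-y^2)\,dy$. The limit above is a positive multiple of $P_{\sigma_{s_*}^2}(g_{s_*}^\sharp)$. Put

$$\Delta'=q_{s_*}(t)-\sigma_{s_*}^2.$$

Since $t/s_*=\tau/w_0\in(\tau,1)$, formula (5.1) shows that $\Delta'=cT^{2-2H}$, with $c>0$ independent of $T$. Lemma 5.1(b) gives $f_0^\sharp\in\mathcal P_{\Delta'}$. By polar coordinates, $(f_0^\sharp)^\sharp(z)=\pi\int_{-\infty}^zf_0$. This is a finite-valued mixture of translates of $f_0^\sharp$. Hence

$$F_0(z):=\int_{-\infty}^zf_0(y)\,dy\quad\text{belongs to }\mathcal P_{\Delta'}. \tag{5.4}$$

By (5.3) and (5.4), $f$ and $f_0$ are entire. This proves the last assertion of the theorem.

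Under (a), both $\Delta$ and $\Delta'$ can be taken arbitrarily large, while $f$ and $F_0$ do not depend on $T$ or $x$. Lemma 5.1(c) gives $f,F_0\in\mathcal L$. Both functions vanish at $-\infty$, so their representing measures are carried by $(0,\infty)$. Thus $f$ and $f_0=F_0'$ are mixtures of exponentials, which is (c). $\square$

**6. Conclusion.** We have determined all nondegenerate equilibria of the game (1.1)–(1.2), for $C\ne0$, preferences satisfying (2.1) and (2.2), and Gaussian noise satisfying (A) and (B). For fBm with $H\ge\frac12$, agreement of the terminal preferences is the only requirement. For $H<\frac12$ a second requirement appears. Power utilities always meet it, so it cannot be seen within the class considered in [1].

Two questions remain. We have not decided whether degenerate equilibria can occur when several players consume and only admissible deviations are allowed. Also, for $H<\frac12$, a fixed horizon and arbitrary running utilities, our exact criterion is the series condition (2.10), which we have not reduced to a form like (2.17).

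**7. Appendix.** LEMMA 7.1. *For every $H\in(0,1)$, fBm satisfies (A) and (B), with the kernel (2.14) and the variances (5.1). If $H\ge\frac12$, then $\theta_H>0$.*

*Proof:* For a step function $k$ supported in $[0,T]$, the spectral representation of fBm gives

$$E\Big(\int k\,dB\Big)^2=c\int_{\mathbb R}|\mathsf Fk(\omega)|^2|\omega|^{1-2H}d\omega,$$

where $\mathsf F$ is the Fourier transform. For every bounded interval $J$ we have $\mathsf F1_J\in L^2(|\omega|^{2H-1}d\omega)$. So the functional $k\mapsto\int_Jk$ is continuous in the norm above. This means that $h_J(t)=|J\cap[0,t]|$ belongs to $\mathcal H$. These functions span $\mathcal D$.

Suppose that an element of $\mathcal H$ is orthogonal to every $h_J$. Its first chaos representative is a limit of integrals of step functions $k_n$, and $\mathsf Fk_n$ converges to some $\varphi$ in $L^2(|\omega|^{1-2H}d\omega)$. Take $J=[s,s+1]$ for all real $s$. We find that the integrable function $\varphi\,\overline{\mathsf F1_{[0,1]}}$ has zero Fourier transform. Hence $\varphi=0$, and (A) follows.

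The remaining claims are immediate for $H=\frac12$. Let $\eta=\frac12-H\ne0$, and work first with an fBm $\hat B$ on $[0,1]$. Put

$$k(s)=(s(1-s))^\eta,\qquad L(t)=2H\int_0^tk(s)(t-s)^{2H-1}ds.$$

The function $L$ is continuous on $[0,1]$, and a beta integral gives $L(1)=\kappa_H$. Expanding $(1-s)^\eta$ in powers of $s$, we obtain for $t<1$

$$L(t)=\Gamma(2H+1)\sum_{n\ge0}\frac{\Gamma(n-\eta)\,\Gamma(n+1+\eta)}{\Gamma(-\eta)\,n!\,\Gamma(n+2-\eta)}\,t^{n+1-\eta}.$$

Differentiating twice and summing the binomial series gives

$$L''(t)=\frac{\Gamma(2H+1)\Gamma(1+\eta)}{\Gamma(-\eta)}\big(t(1-t)\big)^{-1-\eta}. \tag{7.1}$$

We next show that $k$ is an integrand, and that $Z_t=\int_0^tk\,d\hat B$ has variance $\int_0^tkL'$.

If $H>\frac12$, the Wiener integral is continuous on $L^2[0,1]$, which contains $k$. So (3.4) follows by approximation with step functions. The covariance kernel is $H(2H-1)|s-w|^{2H-2}$, and

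$$L'(s)=2H(2H-1)\int_0^sk(w)(s-w)^{2H-2}dw>0.$$

This gives the variance formula.

If $H<\frac12$, then $k$ is absolutely continuous and $k(0)=0$. Integration by parts shows that

$$Z_t=\int_0^tk'(s)(\hat B_t-\hat B_s)\,ds \tag{7.2}$$

satisfies (3.4), and that $L(t)=\int_0^tk'(s)(t-s)^{2H}ds$. Therefore

$$\begin{aligned}\hat EZ_t^2&=\frac12\int_0^t\!\!\int_0^tk'(s)k'(w)\big[(t-s)^{2H}+(t-w)^{2H}-|s-w|^{2H}\big]ds\,dw\\&=k(t)L(t)-\int_0^tk'L=\int_0^tkL'.\end{aligned}$$

In both cases, the symmetry $k(s)=k(1-s)$ gives

$$\hat E\{Z_1\hat B_t\}=H\int_0^1k(s)\big(s^{2H-1}+\operatorname{sgn}(t-s)|t-s|^{2H-1}\big)ds=\tfrac12\big(L(1)+L(t)-L(1-t)\big).$$

By (7.1), the right side has zero second derivative. Its values at $0$ and $1$ show that it equals $\kappa_Ht$, which recovers the known identity of [16]. Differentiating at $t=\frac12$ gives $L'(\frac12)=\kappa_H$. Together with (7.1), this yields $L'=\kappa_H\theta_H$. In particular, $\theta_H>0$ for $H>\frac12$.

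By self-similarity, the kernel (2.14) is an integrand, its integrals have the variances (5.1), and

$$\hat E\Big\{\hat B_t\int_0^s\zeta_s\,d\hat B\Big\}=Ct,\qquad t\le s.$$

The integral lies in the closed span of $\{\hat B_t:t\le s\}$, so it equals $\xi_s$. Finally, $\int|\zeta_s|$ and $\sup_tq_s(t)$ are constant multiples of $s^{2-2H}$. This proves (B). $\square$
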